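\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\seq}{\Rightarrow}
\newcommand{\n}{{\sim}}
\newcommand{\cl}{\mathrel{\triangleright}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HT}{\mathbf{HT}^\infty}
\newcommand{\HHT}{\mathbf{HHT}}
\newcommand{\statement}[2]{\medskip\noindent{\bf #1.} {\sl #2}\medskip}
\newcommand{\example}[1]{\medskip\noindent{\bf Example #1.}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf The Cost of Proving Infinitary Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs in the infinitary logic of here-and-there can be infinite. Harrison,
Lifschitz and Michael showed that some of them can be replaced by finite
first-order proofs, in which ground terms serve as indices of conjunctions and
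disjunctions. We determine how much this can save in the worst case. For every
infinite cardinal~$\kappa$, a valid formula with at most~$\kappa$ subformulas
has an infinitary proof with at most $2^{<\kappa}$ sequents. It also has a proof
with finitely many sequents if we add two kinds of axioms: instances of
first-order theorems over signatures with at most $2^{<\kappa}$ ground terms,
and conjunctions of distributivity axioms. No smaller infinite cardinal can
replace $2^{<\kappa}$ in either statement, even if the two methods are combined
and second-order axioms are allowed. It follows that every valid formula of
infinite size has a proof no longer than its size if and only if the generalized
continuum hypothesis holds.
\end{abstract}

\section{Introduction}

Rules of an answer set program can be understood as abbreviations for infinitary
propositional formulas (Truszczynski 2012; Gebser et al.~2015). Two such
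formulas are strongly equivalent exactly when their equivalence is valid in the
logic of here-and-there, or ``HT-valid.'' The HT-valid formulas are the theorems
of a natural deduction system called~$\HT$ (Harrison et al.~2017), and proofs in
that system are generally infinite.

Harrison, Lifschitz and Michael (2016) found that an infinite proof can often be
avoided. For instance, when $A$ is non-empty, the formula
\begin{equation}\label{witness}
\bigvee_{\alpha\in A}\Big(F_\alpha\rar\bigwedge_{\beta\in A}F_\beta\Big)
\end{equation}
is an ``instance'' of the sentence $\exists x(P(x)\rar\forall xP(x))$. That
sentence is provable in their first-order system $\HHT$, and they showed that
all instances of theorems of $\HHT$ are HT-valid. The infinite part of the
argument has moved here into the first-order signature, which includes a name
for every element of~$A$.

How large must the signatures be if we want to prove all HT-valid formulas of a
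given size? Can they be smaller than the infinite proofs that they replace? And
how long are those infinite proofs in the first place?

The completeness proof of Harrison et al.~(2017) considers one case for every
HT-interpretation. For a formula with $\kappa$ subformulas, where $\kappa$ is
infinite, it gives the upper bound~$2^\kappa$. In classical infinitary logic,
countable tautologies have countable proofs (Scott and Tarski 1958; Karp 1964),
and there are related completeness theorems for cardinals of countable
cofinality (Green 1975). On the negative side, Karp (1967) obtained
non-axiomatizability results by studying the definability of the class of
tautologies, and Gregory (1971) used a form of forcing to prove the
incompleteness of an infinitary predicate calculus. We do not know of earlier
upper and lower bounds on the length of proofs that match for all~$\kappa$.

In this paper we show that the exact worst-case bound on the length of proofs is
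$$2^{<\kappa}=\sup\{2^\theta:\theta\hbox{ is a cardinal less than }\kappa\}.$$
The same cardinal is the exact worst-case bound on the size of signatures, if
the method of instances is made complete by admitting conjunctions of the
distributivity axioms of~$\HT$. For countable formulas the bound is~$\aleph_0$,
rather than~$2^{\aleph_0}$. For formulas of size~$\aleph_1$ it
is~$2^{\aleph_0}$, however large the continuum may be. The lower bounds concern
uncountable formulas. All results are theorems of ZFC.

The upper bound rests on the fact that conjunctions and disjunctions are applied
to sets of formulas, and not to indexed families. Harrison et al.~(2015,
Remark~2) note this difference from the older literature. We will see that it
can make proofs exponentially shorter. The lower bound uses standard forcing
constructions, along with a lemma that limits what can be gained from this
feature of the syntax.

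Sections~\ref{sec:ht} and~\ref{sec:inst} describe the proofs that we are going
to compare. The main theorem is stated in Section~\ref{sec:mt}, and two variants
of its lower bound in Sections~\ref{sec:so} and~\ref{sec:dis}. Proofs are given
in Section~\ref{sec:proof}.

\section{Infinitary Logic of Here-and-There}\label{sec:ht}

The syntax, semantics and postulates reviewed here are those of Harrison et
al.~(2017).

\subsection{Formulas and Interpretations}

{\sl Formulas} are built from atoms, of which there may be any number, by
forming implications $F\rar G$, conjunctions~$\HH^\land$ and
disjunctions~$\HH^\lor$. The {\sl rank} of a formula is the least nonnegative
integer exceeding the ranks of its immediate subformulas. Accordingly, $\HH$ has
to be a {\sl bounded} set of formulas: the ranks of its members must have a
finite upper bound. The expression $\bigwedge_{\alpha\in A}F_\alpha$ stands for
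$\{F_\alpha:\alpha\in A\}^\land$, and $F\land G$ for $\{F,G\}^\land$; similarly
for disjunctions. We write $\top$ for~$\emptyset^\land$, $\bot$
for~$\emptyset^\lor$, and $\neg F$ for $F\rar\bot$. The {\sl size} of a formula
is the cardinality of the set of its subformulas.

An {\sl HT-interpretation} $I$ consists of two sets of atoms, $I^h\subseteq
I^t$. We write $I,t\models F$ if $I^t$ satisfies~$F$ classically. The relation
$I,h\models F$ holds for an atom if it belongs to~$I^h$, and it treats
conjunctions and disjunctions classically. It holds for $F\rar G$ if
$I,t\models F\rar G$ and, in addition, $I,h\not\models F$ or $I,h\models G$. A
formula~$F$ is {\sl HT-valid} if $I,h\models F$ for all~$I$. In particular,
$\neg F$ is HT-valid iff $F$ is classically unsatisfiable.

\subsection{Proofs}

A {\sl sequent} has the form $\Gamma\seq F$, where $\Gamma$ is a finite set of
formulas, called its assumptions. The sequent $\seq F$ is identified with~$F$.
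The axiom schemas of~$\HT$ are $F\seq F$, Hosoi's schema
\begin{equation}\label{hosoi}
F\lor(F\rar G)\lor\neg G,
\end{equation}
and the {\sl distributivity axioms}
\begin{equation}\label{dist}
\bigwedge_{\alpha\in A}\HH_\alpha^\lor\;\rar\;
\bigvee_{f}\bigwedge_{\alpha\in A}f(\alpha).
\end{equation}
Here $(\HH_\alpha)_{\alpha\in A}$ is a non-empty family of sets of formulas with
a bounded union, and $f$ runs over its choice functions. The inference rules are
$$
(\land I)\ \frac{\Gamma\seq H\ \hbox{ for all }H\in\HH}{\Gamma\seq\HH^\land}
\qquad
(\land E)\ \frac{\Gamma\seq\HH^\land}{\Gamma\seq H}\ \ (H\in\HH)
$$
$$
(\lor I)\ \frac{\Gamma\seq H}{\Gamma\seq\HH^\lor}\ \ (H\in\HH)
\qquad
(\lor E)\ \frac{\Gamma\seq\HH^\lor\qquad\Delta,H\seq F\ \hbox{ for all }H\in\HH}
{\Gamma,\Delta\seq F}
$$
$$
({\rar}I)\ \frac{\Gamma,F\seq G}{\Gamma\seq F\rar G}
\qquad
({\rar}E)\ \frac{\Gamma\seq F\qquad\Delta\seq F\rar G}{\Gamma,\Delta\seq G}
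\qquad
(W)\ \frac{\Gamma\seq F}{\Gamma,\Delta\seq F}.
$$

By a {\sl proof} we mean a well-ordered list of sequents, each of which is an
axiom or follows from earlier ones by a rule. Its {\sl length} is the
cardinality of the set of its sequents. It has {\sl height at most~$n$} if its
sequents can be labeled by numbers from $\{0,\dots,n\}$ so that each of them is
an axiom or follows from sequents with smaller labels.

The range of a choice function of a family will be called simply a {\sl range}
of that family. The disjunctive terms of the consequent of~(\ref{dist}) are the
formulas~$R^\land$ for all ranges~$R$. There may be far fewer ranges than choice
functions.

\example{1}
The family of pairs $\{p_i,p_j\}$, where $i<j<\omega$, has $2^{\aleph_0}$ choice
functions. But a range of this family cannot omit two atoms. The corresponding
axiom is the countable formula
$$\bigwedge_{i<j<\omega}(p_i\lor p_j)\;\rar\;
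\bigvee_{k\leq\omega}\ \bigwedge_{i<\omega,\ i\neq k}p_i.$$

\section{Instances and $\lambda$-Proofs}\label{sec:inst}

The definitions in the next three paragraphs are due to Harrison et al.~(2016).

Consider a first-order signature~$\Sigma$ that has an object constant. Some of
its unary predicate constants may be marked as {\sl restrictors}. For a
restrictor~$R$, a first-order formula may contain the quantifiers
$\forall(x\!:\!R)$ and $\exists(x\!:\!R)$, and similarly for finite tuples of
variables. As far as provability is concerned, $\forall(x\!:\!R)F$ means
$\forall x(R(x)\rar F)$, and $\exists(x\!:\!R)F$ means $\exists x(R(x)\land F)$.

A {\sl substitution} $\psi$ assigns infinitary formulas of bounded rank to the
ground atoms of~$\Sigma$ other than equalities. Atoms that begin with a
restrictor must get the value $\top$ or~$\bot$. The {\sl instance} $\psi F$ of a
sentence~$F$ is formed recursively. The connectives, including~$\bot$, are left
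as they are. An equality between ground terms becomes $\top$ if the terms are
identical, and $\bot$ if they are not. The sentences $\forall xF(x)$ and
$\exists xF(x)$ become $\bigwedge_\alpha\psi F(\alpha)$ and
$\bigvee_\alpha\psi F(\alpha)$, with $\alpha$ running over all ground terms. If
$x$ is restricted by~$R$ then only the terms with $\psi R(\alpha)=\top$ are
used.

The system $\HHT$ extends intuitionistic predicate logic with equality by
schema~(\ref{hosoi}), the schema $\exists x(F\rar\forall xF)$, the decidability
of equality, and Clark's equality theory. The system $\HHT^2$ has, in addition,
second-order variables with comprehension and choice. When $\Sigma$ has finitely
many function constants, DCA is the second-order axiom of induction on ground
terms.

We will use the following result of that paper: {\sl if a first-order sentence,
possibly with restrictors, is provable in $\HHT$, in $\HHT^2$, or in
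$\HHT^2+{\rm DCA}$, then all its instances are HT-valid.}

For an infinite cardinal~$\lambda$, we define a {\sl $\lambda$-proof} in the
same way as a proof, except that two more kinds of axioms are allowed:
\begin{itemize}
\item[(A1)] instances of sentences provable in $\HHT$, over any signatures with
at most~$\lambda$ ground terms;
\item[(A2)] conjunctions of bounded sets of distributivity axioms.
\end{itemize}
For example, if $0<|A|\leq\lambda$ then~(\ref{witness}) has a $\lambda$-proof of
length~1. Axioms~(A2) are not part of the original method. Our construction of
finite proofs uses them, and allowing them only strengthens the lower bound.

\section{Main Theorem}\label{sec:mt}

\statement{Main Theorem}{For any infinite cardinals $\kappa$ and $\lambda$, the
following conditions are equivalent:
\begin{itemize}
\item[(a)] $\lambda\geq2^{<\kappa}$;
\item[(b)] every HT-valid formula of size at most $\kappa$ has a proof of length
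at most~$\lambda$;
\item[(c)] every HT-valid formula of size at most $\kappa$ has a $\lambda$-proof
of finite length;
\item[(d)] every HT-valid formula of size at most $\kappa$ has a $\lambda$-proof
of length at most~$\lambda$.
\end{itemize}}

Thus the length of a proof can be traded for the size of a signature, but in the
worst case the cardinal stays the same.

\example{2}
Since $2^{<\aleph_0}=\aleph_0$, every HT-valid formula of countable size has a
countable proof, and also a finite $\aleph_0$-proof. This applies to the
equivalence between any two strongly equivalent programs with counting in the
sense of Lifschitz (2022), because the formulas representing such programs are
countable.

\example{3}
Let $\nu$ be an infinite cardinal. Take an atom~$p_\alpha$ for each
$\alpha<\nu^+$. For a limit ordinal $\delta\leq\nu^+$, let $L_\delta$ be
$\bigwedge_{\gamma<\delta}\bigvee_{\gamma<\alpha<\delta}p_\alpha$. (We do not
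count~0 as a limit ordinal.) For any $S\subseteq\nu^+$, let $\Phi_S$ be the
formula
\begin{equation}\label{club}
L_{\nu^+}\;\land
\bigwedge_{{\rm limit}\ \delta<\nu^+}(L_\delta\rar p_\delta)\;\land\;
\bigwedge_{\alpha\in S}\neg p_\alpha.
\end{equation}
Its size is~$\nu^+$, and its classical models correspond to the closed unbounded
subsets of~$\nu^+$ that are disjoint from~$S$. So $\neg\Phi_S$ is HT-valid iff
$S$ is stationary.

Now let $\nu=\aleph_0$, and let both $S$ and its complement be stationary. The
argument in Section~\ref{sec:proof} shows that the shortest proof
of~$\neg\Phi_S$ has length exactly~$2^{\aleph_0}$. It shows also that this
formula has a finite $\lambda$-proof iff $\lambda\geq2^{\aleph_0}$.

\medskip
Since $2^{<\nu^+}=2^\nu$, the equality $2^{<\kappa}=\kappa$ holds for all
infinite~$\kappa$ iff the generalized continuum hypothesis is true. Hence:

\statement{Corollary}{The generalized continuum hypothesis is equivalent to the
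assertion that, for all infinite~$\kappa$, every HT-valid formula of size at
most~$\kappa$ has a proof of length at most~$\kappa$. It is also equivalent to
the assertion that every such formula has a finite $\kappa$-proof. For
$\kappa=\aleph_1$, each of these assertions is equivalent to the continuum
hypothesis.}

\section{Including Stronger Axioms}\label{sec:so}

One may hope to manage with smaller signatures by using a system stronger
than~$\HHT$. The second-order systems of Section~\ref{sec:inst} do not help, and
neither does any sound system for countable signatures.

\statement{Main Theorem with Stronger Axioms}{The main theorem remains true if
{\rm(A1)} is extended to include
\begin{itemize}
\item instances of first-order sentences provable in $\HHT^2$, over signatures
with at most~$\lambda$ ground terms, and
\item instances of any first-order sentence, over a signature with countably
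many ground terms, all of whose instances are HT-valid.
\end{itemize}}

The second clause covers the first-order theorems of $\HHT^2+{\rm DCA}$.

\section{Excluding Overlaps}\label{sec:dis}

The effect seen in Example~1 is possible only when the sets~$\HH_\alpha$
overlap. The next theorem shows what happens if overlaps are ruled out.

\statement{Theorem on Disjoint Families}{For every infinite cardinal~$\nu$ there
is an HT-valid formula of size~$\nu^+$ with the following property. Any proof of
it that uses axiom~{\rm(\ref{dist})} only for families of pairwise disjoint sets
has length at least~$2^{\nu^+}$.}

By the main theorem, the same formula has an unrestricted proof of length at
most~$2^\nu$. If $2^\nu=\nu^+$ then the gap is exponential.

\section{Proof of Main Theorem}\label{sec:proof}

Each of (b) and (c) obviously implies~(d). We derive (b) from~(a) in
Sections~\ref{ssec:easy} and~\ref{ssec:short}, and (c) from~(a) in
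Section~\ref{ssec:fold}. In Sections~\ref{ssec:hard} and~\ref{ssec:lower} we
derive (a) from~(d), allowing the stronger axioms of Section~\ref{sec:so}.

\subsection{Easy Sequents}\label{ssec:easy}

In Sections~\ref{ssec:easy}--\ref{ssec:fold}, $\lambda$ is $2^{<\kappa}$ and
$\mu$ is the cofinality of~$\kappa$. Then $\kappa\leq\lambda$, and
\begin{equation}\label{count}
\mu^\theta\leq\lambda\quad\hbox{for every cardinal }\theta<\kappa.
\end{equation}
Indeed, if $\mu<\kappa$ then $\mu^\theta\leq2^{\mu\cdot\theta}\leq\lambda$. If
$\mu=\kappa$ then every function from~$\theta$ to~$\mu$ is bounded, so that
$\mu^\theta\leq\sum_{\alpha<\kappa}2^{|\alpha|\cdot\theta}\leq\lambda$.

A set of sequents is {\sl easy} if there is an integer~$n$ such that each of its
members has a proof of length at most~$\lambda$ and height at most~$n$, in which
all formulas have size at most~$\lambda$ and rank at most~$n$. A sequent that
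depends on parameters is called easy if the set obtained by varying the
parameters is easy.

All formulas used below have size at most~$\lambda$, and their ranks have a
common finite bound. Under these conditions, the sequents obtained from an easy
set by one application of a rule form an easy set, because there are at
most~$\lambda$ premises. Finite unions of easy sets are easy as well. So an
argument establishes easiness if it has a fixed finite number of steps, where a
step may be applied to many formulas in parallel. Two kinds of steps will be
used repeatedly.

First, every finite HT-valid formula can be derived intuitionistically
from~(\ref{hosoi}) (Hosoi 1966). Substituting formulas for atoms in that finite
derivation shows that the substitution instances of a fixed finite HT-valid
formula are easy. In particular, we will use the HT-valid formulas
\begin{gather}
(a\rar b)\lor(b\rar c)\lor(c\rar d),\label{p1}\\
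(a\land b\rar c)\rar(a\rar c)\lor(b\rar c),\label{p2}\\
(a\rar c)\lor((a\rar c)\rar c).\label{p3}
\end{gather}

Second, having derived $\HH_\alpha^\lor$ for all~$\alpha$, we can {\sl
distribute} over the family~$(\HH_\alpha)$. This means applying $(\land I)$,
axiom~(\ref{dist}), $({\rar}E)$ and~$(\lor E)$. The argument then splits into
cases, one for each range~$R$, with $R^\land$ as an additional assumption. We
will do this only when the family, its union, and the set of its ranges have
cardinality at most~$\lambda$.

In the next two lemmas, the given formulas have size at most~$\kappa$ and rank
at most a fixed integer. The first lemma could be proved by transfinite
induction if we did not care about height.

\statement{Induction Lemma}{Let $(H_i)_{i<\theta}$ be a family of formulas,
where $\theta\leq\kappa$, and let $M_i$ be $\bigwedge_{j<i}H_j$. The sequents
$$\bigwedge_{i<\theta}(M_i\rar H_i)\seq H_k\qquad(k<\theta)$$
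are easy.}

\pf
Using~(\ref{hosoi}), distribute over the sets
$\{H_i,\,H_i\rar H_j,\,\neg H_j\}$ for all $i,j\leq k$. There are fewer
than~$\kappa$ pairs $i,j$, so by~(\ref{count}) there are at most~$\lambda$
ranges. Consider the case of a range~$R$.

If $H_k\in R$ then we are done. Otherwise take the least~$i$ with $H_i\notin R$.
From~$R^\land$ we derive~$M_i$, and then~$H_i$. For every $j\leq k$, the set~$R$
contains $H_i\rar H_j$ or~$\neg H_j$. If it contains $H_i\rar H_k$ then we are
done. Otherwise take the least~$j$ such that $H_i\rar H_j$ is not in~$R$. We
derive~$H_l$ for all $l<j$, then~$M_j$, and then~$H_j$. Since $\neg H_j\in R$,
we get~$\bot$, and consequently~$H_k$.
\eop

\statement{Witness Lemma}{If $0<|\HH|\leq\kappa$ then the formula
$\bigvee_{H\in\HH}(H\rar\HH^\land)$ is easy.}

\pf
If $|\HH|\leq2$, use~(\ref{p2}). Otherwise list the elements of~$\HH$ as
$(H_i)_{i<|\HH|}$, and let $P_i$ be $M_i\rar H_i$, with $M_i$ as above. For
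$i<j<k$, formula~(\ref{p1}) gives
$$(M_i\rar H_i)\lor(H_i\rar H_j)\lor(H_j\rar H_k).$$
The three terms imply $P_i$, $P_j$ and $P_k$ respectively. So we can distribute
over all triples $\{P_i,P_j,P_k\}$. A range of this family omits at most two of
the formulas~$P_i$, so that there are at most~$\kappa$ ranges.

In the case of a range~$R$, choose $j$ and~$k$ so that $P_i\in R$ for all
$i\neq j,k$. The assumption $H_j\land H_k$ gives $P_j$ and~$P_k$, and
then~$\HH^\land$ by the induction lemma. Thus $H_j\land H_k\rar\HH^\land$, and
it remains to apply~(\ref{p2}).
\eop

\subsection{Short Proofs}\label{ssec:short}

Fix an HT-valid formula~$G$ of size at most~$\kappa$. We will show that $G$ is
easy. Write $\n F$ for $F\rar G$. By~(\ref{p3}), we can derive
\begin{equation}\label{wem}
\n F\lor\n\n F.
\end{equation}

Let $K$ consist of the subformulas of~$G$ and their negations. For $F\in K$, we
call $\n F$ and $\n\n F$ {\sl opposite literals}. Together they imply~$G$. A
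{\sl clause} is an expression $X\cl Y$, where $X,Y\subseteq K$. Its {\sl
literals} are $\n F$ for $F\in X$ and $\n\n F$ for $F\in Y$. A function
$v:K\rar\{0,1\}$ {\sl violates} the clause if it equals~1 on~$X$ and~0 on~$Y$.

\statement{Clause Lemma}{There is a set $\mathcal C$ of at most $\kappa$ clauses
such that every function $v:K\rar\{0,1\}$ violates one of them, and the
disjunctions of the literals of these clauses are easy.}

\pf
We write $\neg\HH$ for $\{\neg H:H\in\HH\}$ and drop braces. Include
in~$\mathcal C$ the clause $G\cl\emptyset$ and, for every subformula~$F$ of~$G$,
the clause $F,\neg F\cl\emptyset$ along with the following clauses.
\begin{itemize}
\item If $F$ is $\HH^\land$: $F\cl H$ and $\neg H\cl\neg F$ for all $H\in\HH$,
and
\begin{equation}\label{c1}
\HH\cl F;\qquad\neg F\cl\neg\HH.
\end{equation}
\item If $F$ is $\HH^\lor$: $H\cl F$ and $\neg F\cl\neg H$ for all $H\in\HH$,
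and
\begin{equation}\label{c2}
F\cl\HH;\qquad\neg\HH\cl\neg F.
\end{equation}
\item If $F$ is $F_1\rar F_2$:
$$\begin{array}{lll}
\neg F,\neg F_1\cl\emptyset;\quad&\neg F\cl\neg F_2;\quad&
\neg F_2\cl\neg F_1,\neg F;\\
F,F_1\cl F_2;&F_2\cl F;&\emptyset\cl F_1,F,\neg F.
\end{array}$$
\end{itemize}

Suppose that $v$ violates none of these. Let $I^h$ consist of the atoms~$p$
of~$G$ with $v(p)=1$, and $I^t$ of those with $v(\neg p)=0$. The clauses
$p,\neg p\cl\emptyset$ show that $I^h\subseteq I^t$. By induction on
subformulas,
$$v(F)=1\ \hbox{ iff }\ I,h\models F,\qquad\qquad
v(\neg F)=0\ \hbox{ iff }\ I,t\models F.$$
For conjunctions and disjunctions, the clauses restate the definition of
satisfaction. For an implication, the first row says that $v(\neg F)=1$ iff
$v(\neg F_1)=0$ and $v(\neg F_2)=1$. The second row, together with
$F,\neg F\cl\emptyset$, implies that $v(F)=1$ iff $v(\neg F)=0$ and
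$v(F_1)\leq v(F_2)$. Since $v(G)=0$, we have a contradiction with the
HT-validity of~$G$.

Now take a clause $X\cl Y$ from~$\mathcal C$. Assume first that it is not one
of~(\ref{c1}),~(\ref{c2}), or that $\HH$ is empty. Then it has one, two or three
literals. The implication $X^\land\rar Y^\lor$ either follows at once from the
introduction and elimination rules or is obtained by substitution from one of
finitely many finite HT-valid formulas. Apply~(\ref{wem}) to each member of
$X\cup Y$. In each of the resulting cases, either we have a literal of the
clause, or we have $\n\n F$ for all $F\in X$ and $\n F$ for all $F\in Y$. In the
latter case $G$ follows intuitionistically, and $G$ implies every literal.

It remains to consider (\ref{c1}) and~(\ref{c2}) with non-empty~$\HH$.
By~(\ref{wem}), any implication $F'\rar F''$ yields $\n F'\lor\n\n F''$.
For~(\ref{c1}), the witness lemma allows us to assume $H\rar F$ for some
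$H\in\HH$. This gives $\n H\lor\n\n F$ and, by contraposition,
$\n\neg F\lor\n\n\neg H$. For the first of clauses~(\ref{c2}), apply the witness
lemma to $\{\n H:H\in\HH\}$. The conjunction of this set implies~$\n F$, so we
can assume $\n H\rar\n F$ for some~$H$. Then $\n F\lor\n\n H$ by~(\ref{wem}).
For the second, apply the witness lemma to~$\neg\HH$. We can then assume
$\neg H\rar\neg F$ for some~$H$, which gives $\n\neg H\lor\n\n\neg F$.
\eop

Distributing over all these clauses at once could produce $2^\kappa$ cases.
Instead, we will arrange the partial attempts to satisfy them in a tree. The
ranges of the family that we distribute over will correspond to chains in that
tree.

\statement{Tree Lemma}{The formula $G$ is easy.}

\pf
List $K$ as $(F_\xi)_{\xi<\kappa}$ and $\mathcal C$ as $(C_\xi)_{\xi<\kappa}$,
with repetitions if necessary. Choose a strictly increasing sequence
$(\kappa_i)_{i<\mu}$ of non-zero ordinals below~$\kappa$ that is cofinal
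in~$\kappa$. If $C_\xi$ is $X\cl Y$ and $j<\mu$, define
\begin{align*}
B_{\xi j}&=\big(\{\n F_\eta:\eta<\kappa_j,\ F_\eta\in X\}\cup
\{\n\n F_\eta:\eta<\kappa_j,\ F_\eta\in Y\}\big)^\lor,\\
E_{\xi j}&=B_{\xi j}\land\bigwedge_{l<j}\n B_{\xi l}.
\end{align*}
Informally, $E_{\xi j}$ says that $j$ is the first stage at which $C_\xi$ is
satisfied. Let
$$\mathcal P_\xi=\{\n F_\xi,\ \n\n F_\xi\},\qquad
\mathcal Q_\xi=\{\n\n E_{\xi j}:j<\mu\}.$$

\medskip\noindent{\sl Step 1: properties of $\mathcal P_\xi$ and
$\mathcal Q_\xi$.}
Any two different members of~$\mathcal P_\xi$ together imply~$G$. The same is
true of~$\mathcal Q_\xi$. Indeed, for $l<j$ the formulas $E_{\xi l}$
and~$E_{\xi j}$ imply $B_{\xi l}$ and~$\n B_{\xi l}$, and hence~$G$. It follows
intuitionistically that $\n\n E_{\xi l}$ and $\n\n E_{\xi j}$ imply~$G$.

The disjunctions $\mathcal P_\xi^\lor$ are easy by~(\ref{wem}). To derive
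$\mathcal Q_\xi^\lor$, assume $\bigwedge_j\n E_{\xi j}$. Then
$\big(\bigwedge_{l<j}\n B_{\xi l}\big)\rar\n B_{\xi j}$ for all~$j$, and the
induction lemma gives $\n B_{\xi j}$ for all~$j$. Every literal of~$C_\xi$ is a
disjunctive term of some~$B_{\xi j}$, so $G$ follows by the clause lemma. Thus
$\big(\bigwedge_j\n E_{\xi j}\big)\rar G$. The witness lemma, applied to
$\{\n E_{\xi j}:j<\mu\}$, now shows that $\mathcal Q_\xi^\lor$ is easy.

\medskip\noindent{\sl Step 2: the tree.}
A {\sl node of level~$i$}, where $i<\mu$, is a function~$f$ on~$\kappa_i$ such
that $f(\xi)\in\mathcal P_\xi\times\mathcal Q_\xi$ for all $\xi<\kappa_i$. We
say that $f$ {\sl selects} the components of its values. The conjunction of the
formulas that it selects is denoted by~$N_f$. By~(\ref{count}), there are at
most~$\lambda$ nodes.

A node is {\sl closed} if it selects two opposite literals, or if it selects
some $\n\n E_{\xi j}$ together with a literal opposite to each disjunctive term
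of~$B_{\xi j}$. For closed nodes~$f$, the formulas $\n N_f$ are easy. In the
first case this is immediate. In the second, $N_f$ implies $\n B_{\xi j}$, hence
$\n E_{\xi j}$, hence~$G$. Let $T$ be the set of nodes that are not closed,
ordered by inclusion.

\medskip\noindent{\sl Step 3: counting chains.}
The levels of the members of any chain in~$T$ are bounded below~$\mu$. Suppose
not. Then the union of the chain is a function~$f$ on~$\kappa$. Put
$v(F_\eta)=1$ if the first component of $f(\eta)$ is $\n\n F_\eta$, and
$v(F_\eta)=0$ otherwise. Repetitions in the list cause no conflict, because no
member of the chain selects opposite literals. The function~$v$ violates some
clause~$C_\xi$. Let $\n\n E_{\xi j}$ be the second component of~$f(\xi)$. Then
any member of the chain whose level~$i$ satisfies $i\geq j$ and $\kappa_i>\xi$
is closed, which is impossible.

Consequently every chain in~$T$ consists of restrictions of a single node. It is
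determined by that node and a set of levels not exceeding the level of that
node. So $T$ has at most~$\lambda$ chains.

\medskip\noindent{\sl Step 4: deriving $G$.}
Incomparable nodes $f$, $g$ select different members of some $\mathcal P_\xi$
or~$\mathcal Q_\xi$. By Step~1 and~(\ref{p2}), the formulas $\n N_f\lor\n N_g$
for such nodes are easy. Distribute over the sets $\{\n N_f,\n N_g\}$ for all
incomparable $f,g\in T$. (If there are no such pairs, proceed with the single
case $R=\emptyset$.) For any range~$R$, the set
$$T_R=\{f\in T:\n N_f\notin R\}$$
is a chain, and $R=\{\n N_f:f\in T\setminus T_R\}$. Hence there are at
most~$\lambda$ ranges.

In the case of a range~$R$, use Step~3 to choose a level~$i$ at which $T_R$ has
no members. For every node~$f$ of level~$i$ we can derive~$\n N_f$, because
either $f$ is closed or this formula belongs to~$R$. Finally, distribute over
the sets $\mathcal P_\xi$ and~$\mathcal Q_\xi$ for all $\xi<\kappa_i$. Each of
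the resulting cases has the assumption~$N_f$ for a node~$f$ of level~$i$, and in
each of them we obtain~$G$.
\eop

This proves that (a) implies~(b).

\subsection{Finite Proofs}\label{ssec:fold}

In view of the tree lemma, the next lemma shows that (a) implies~(c). Its proof
is the familiar soundness argument with a truth predicate, carried out
in~$\HHT$.

\statement{Folding Lemma}{Every easy formula has a $\lambda$-proof of finite
length.}

\medskip\pf
Take a proof showing that a formula~$G$ is easy, with labels from
$\{0,\dots,n\}$. Let $U$ consist of its sequents, all subformulas of the
formulas in them, $\top$ and~$\bot$. Here we distinguish a formula~$F$ from the
sequent $\seq F$. Then $|U|\leq\lambda$. Choose operations $m$, $l$, $r$, $c$
on~$U$ such that
\begin{itemize}
\item if $x$ is $\HH^\land$ or $\HH^\lor$ with non-empty~$\HH$ then
$\{m(x,y):y\in U\}=\HH$;
\item if $x$ is an implication then $l(x)$ and $r(x)$ are its antecedent and
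consequent;
\item if $x$ is a sequent $\Gamma\seq F$ then $c(x)$ is~$F$.
\end{itemize}
The signature~$\Sigma$ has the elements of~$U$ as object constants, function
constants for these four operations, a predicate constant for every finitary
relation on~$U$, and one more unary predicate constant~$P$. The unary predicate
constants other than~$P$ are restrictors. There are at most~$\lambda$ ground
terms, and each of them has a value in~$U$. Let $\psi P(\alpha)$ be the value
of~$\alpha$ if that value is a formula, and $\top$ otherwise. The other ground
atoms are mapped by~$\psi$ to $\top$ or~$\bot$ according to their truth values
in~$U$.

Call a sentence~$F$ over~$\Sigma$ {\sl good} if $\psi F$ has a finite
$\lambda$-proof. A sentence derivable in $\HHT$ from good sentences is good, by
the deduction theorem, (A1) and~$({\rar}E)$. The following sentences are good.

\medskip\noindent
(i) {\sl Sentences without $P$ and without equality that are true in~$U$.}
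The instance of such a sentence is a true formula without atoms. There are only
finitely many formulas without atoms of each rank, so all conjunctions and
disjunctions in them are finite. By induction on rank, such a formula~$H$ has a
finite proof if it is true, and $H\seq\bot$ has a finite proof if it is false.

\medskip\noindent
(ii) {\sl The sentence $\forall x\forall y(x\approx y\rar(P(x)\rar P(y)))$,
where $\approx$ is the predicate constant for the identity relation on~$U$.}
Conjunctions are applied to sets, so its instance does not change if the
variables run over object constants only. It is therefore an instance of the
provable sentence $\forall x\forall y(x=y\rar(P(x)\rar P(y)))$ over the
signature without $m$, $l$, $r$,~$c$.

\medskip\noindent
(iii) {\sl The sentences $P(\top)$, $\neg P(\bot)$, and
\begin{gather*}
\forall(x\!:\!\mathit{Conj})\big(P(x)\lrar\forall yP(m(x,y))\big),\\
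\forall(x\!:\!\mathit{Disj})\big(P(x)\lrar\exists yP(m(x,y))\big),\\
\forall(x\!:\!\mathit{Imp})\big(P(x)\lrar(P(l(x))\rar P(r(x)))\big),
\end{gather*}
where the restrictors denote the sets of non-empty conjunctions, non-empty
disjunctions, and implications in~$U$.}
The instances of the first two are $\top$ and~$\neg\bot$. Each of the others has
the same instance as the provable sentence $\forall(x\!:\!R)(P(x)\lrar P(x))$
with the corresponding restrictor~$R$.

\medskip\noindent
(iv) {\sl The sentence $\forall(x\!:\!\mathit{Dist})P(x)$, where $\mathit{Dist}$
denotes the set of distributivity axioms in the given proof.}
Its instance is an axiom of kind~(A2).

\medskip
Let $\mathit{Asm}(s,x)$ express that $x$ is an assumption of the sequent~$s$,
and let $S_k$ denote the set of sequents with labels less than~$k$. We show by
induction on~$k$ that the sentence
\begin{equation}\label{sound}
\forall s\Big(S_k(s)\land\forall x(\mathit{Asm}(s,x)\rar P(x))\rar P(c(s))\Big)
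\end{equation}
is derivable in $\HHT$ from (i)--(iv). For $k=0$, use $\forall s\neg S_0(s)$.
For the induction step, there is a sentence in group~(i) saying that every
member~$s$ of~$S_{k+1}$ is an axiom of one of the three kinds or follows from
members of~$S_k$ by one of the seven rules. Reasoning in~$\HHT$, assume that $P$
holds for all assumptions of~$s$, and consider these ten cases. Sentence~(ii)
allows us to replace arguments of~$P$ along~$\approx$.

For the axiom $F\seq F$ the claim is immediate, and for~(\ref{dist}) it follows
from~(iv). For~(\ref{hosoi}), sentences~(iii) reduce it to
$P(x)\lor(P(x)\rar P(y))\lor\neg P(y)$, which is an axiom of~$\HHT$.

The case of $(\lor E)$ is described as follows. There is $s'$ in~$S_k$ whose
assumptions are among those of~$s$, and one of two conditions holds. Either
$c(s')\approx\bot$; or $\mathit{Disj}(c(s'))$, and for every~$y$ there is $s''$
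in~$S_k$ with $c(s'')\approx c(s)$ such that each assumption~$x$ of~$s''$
satisfies $\mathit{Asm}(s,x)\lor x\approx m(c(s'),y)$. By the induction
hypothesis, $P(c(s'))$. So the first condition contradicts~(iii). Under the
second, (iii) gives $P(m(c(s'),y))$ for some~$y$. Then $P$ holds for all
assumptions of the corresponding~$s''$, and the induction hypothesis
gives~$P(c(s))$.

For $(\land I)$, either $c(s)\approx\top$, or the induction hypothesis gives
$P(m(c(s),y))$ for all~$y$. For $(\lor I)$ it gives $P(m(c(s),y))$ for some~$y$.
For $({\rar}I)$ it gives $P(l(c(s)))\rar P(r(c(s)))$. In each of these cases,
$P(c(s))$ follows by~(iii). For $(\land E)$, $({\rar}E)$ and~$(W)$, the
induction hypothesis gives $P(c(s'))$ for each premise~$s'$, and $P(c(s))$
follows by (ii) and~(iii).

The sequent $\seq G$ belongs to~$S_{n+1}$ and has no assumptions. From~(i) and
from~(\ref{sound}) with $k=n+1$ we conclude that $P(G)$ is good. Its instance
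is~$G$.
\eop

\subsection{Hard Formulas}\label{ssec:hard}

As usual, statements about a generic extension~$W$ of the universe~$V$ are
shorthand for statements about forcing. We say that $W$ {\sl adds no
$\nu$-sequences} if every function in~$W$ from~$\nu$ to~$V$ belongs to~$V$. This
is the case whenever, in the notion of forcing used, every intersection of~$\nu$
dense open sets is dense (Jech 2003, Chapter~15).

The forcing constructions in the next proof are known. Square sequences are due
to Jensen (1972); for adding them, see Cummings et al.~(2001). For adding closed
unbounded sets, see Baumgartner et al.~(1976) and Abraham and Shelah (1983). We
give the arguments for uncountable~$\nu$ to make it clear that they need no
assumptions about cardinal arithmetic.

\statement{Forcing Lemma}{For every infinite cardinal~$\nu$ there are a
classically unsatisfiable formula~$\Phi$ of size~$\nu^+$ and a generic
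extension~$W$ adding no $\nu$-sequences with the following property. Some set of
atoms $J\in W$ satisfies~$\Phi$, and also satisfies every disjunction occurring
in~$\Phi$ that has more than~$\nu$ terms.}

\pf
In formula~(\ref{club}), the disjunctions with more than~$\nu$ terms are
conjunctive terms of~$L_{\nu^+}$. So we can take $\Phi$ to be~$\Phi_S$ whenever
$S$ is stationary in~$V$ but not in some extension adding no $\nu$-sequences.

\medskip\noindent{\sl Case 1: $\nu=\aleph_0$.}
Every stationary subset of~$\omega_1$ contains a closed unbounded set in some
generic extension adding no $\omega$-sequences (Baumgartner et al.~1976; Jech
2003, Theorem~23.8). Take $S$ such that both $S$ and its complement are
stationary, and apply this theorem to the complement.

\medskip
For uncountable~$\nu$, a {\sl square sequence} assigns to each limit ordinal
$\delta<\nu^+$ a closed unbounded subset $C_\delta$ of~$\delta$, of order type
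at most~$\nu$, so that $C_\beta=C_\delta\cap\beta$ for every limit point
$\beta<\delta$ of~$C_\delta$.

\medskip\noindent{\sl Case 2: $\nu$ is uncountable and there is no square
sequence.}
Take atoms $p_{\delta\alpha}$ and $q_{\delta\alpha\xi}$ for limit ordinals
$\delta<\nu^+$, all $\alpha<\delta$, and all $\xi<\nu$. For limit ordinals
$\beta\leq\delta$, let $L_{\delta\beta}$ be
$\bigwedge_{\gamma<\beta}\bigvee_{\gamma<\alpha<\beta}p_{\delta\alpha}$. Let
$\Phi$ be the conjunction of all formulas
$$\begin{array}{ll}
L_{\delta\delta},&\\[2pt]
L_{\delta\beta}\rar p_{\delta\beta}\land
\bigwedge_{\alpha<\beta}(p_{\delta\alpha}\lrar p_{\beta\alpha})\qquad
&(\beta<\delta),\\[2pt]
p_{\delta\alpha}\rar\bigvee_{\xi<\nu}q_{\delta\alpha\xi},&\\[2pt]
\neg(q_{\delta\alpha\xi}\land q_{\delta\alpha'\xi'})
&(\alpha<\alpha',\ \xi'\leq\xi).
\end{array}$$
Read $p_{\delta\alpha}$ as $\alpha\in C_\delta$. The last two lines can be
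satisfied iff each~$C_\delta$ has a strictly increasing map into~$\nu$. So
$\Phi$ is satisfiable iff there is a square sequence. Its size is~$\nu^+$, and
its disjunctions have at most~$\nu$ terms.

Force with the sequences $(C_\delta)_{\delta\leq\gamma}$ that meet the
requirements above up to a limit ordinal $\gamma<\nu^+$, called the top. They
are ordered by end-extension. Any condition has a proper extension, obtained by
putting $C_{\gamma+\omega}=\{\gamma+k:k<\omega\}$. Given a condition~$s_0$ and
dense open sets $(D_i)_{i<\nu}$, define conditions~$s_i$ with tops~$\gamma_i$
for $i\leq\nu$. Let $s_{i+1}$ be a proper extension of~$s_i$ in~$D_i$. At a
limit~$i$, take the union of the earlier conditions, let
$\gamma_i=\sup_{j<i}\gamma_j$, and put $C_{\gamma_i}=\{\gamma_j:j<i\}$. The
result is a condition, because the limit points of this set below~$\gamma_i$ are
the ordinals~$\gamma_j$ for limit $j<i$. Then $s_\nu$ belongs to all~$D_i$, so
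no $\nu$-sequences are added.

It follows also, by induction on $\gamma<\nu^+$, that the conditions with top at
least~$\gamma$ are dense. So the generic filter gives a square sequence.

\medskip\noindent{\sl Case 3: $\nu$ is uncountable and there is a square
sequence $(C_\delta)$.}
The ordinals $\delta<\nu^+$ of cofinality~$\omega$ form a stationary set. Split
it into at most~$\nu$ parts according to the order type of~$C_\delta$, and let
$S$ be a stationary part. Each $C_\delta$ has at most one limit point
$\beta<\delta$ in~$S$, because the sets $C_\beta=C_\delta\cap\beta$ have
different order types.

Force with the closed subsets of~$\nu^+$ that have a greatest element and are
disjoint from~$S$, ordered by end-extension. A condition can be extended by any
larger successor ordinal, so this adds a closed unbounded set disjoint from~$S$.
We will show that an intersection of~$\theta$ dense open sets is dense for every
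regular uncountable $\theta\leq\nu$. This is sufficient: if $\nu$ is singular
then $\nu$ sets can be intersected in fewer than~$\nu$ groups, each of size less
than~$\nu$.

Take a condition~$s_0$ and dense open sets $(D_i)_{i<\theta}$. Fix a
function~$e$ such that $e(s,i,\beta)$ is an extension of~$s$ in~$D_i$ whose
maximum exceeds~$\beta$. For a large regular~$\chi$, take a continuous
increasing chain $(\mathcal M_\alpha)_{\alpha<\nu^+}$ of elementary submodels
of~$H(\chi)$ of cardinality~$\nu$. We require that $\mathcal M_0$ contain $s_0$,
$e$, the square sequence and all ordinals up to and including~$\nu$, and that
$(\mathcal M_\beta)_{\beta\leq\alpha}\in\mathcal M_{\alpha+1}$ for all~$\alpha$.
The set $Y=\{\alpha:\mathcal M_\alpha\cap\nu^+=\alpha\}$ is closed and
unbounded.

Choose a limit point~$\delta$ of~$Y$ of cofinality~$\theta$. Choose
$\gamma<\delta$ so that no limit point of~$C_\delta$ in the interval
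$(\gamma,\delta)$ belongs to~$S$. Since $\theta$ is uncountable, the limit
points of~$C_\delta$ in $Y\cap(\gamma,\delta)$ form a closed unbounded subset
of~$\delta$. Let $(\beta_i)_{i<\theta}$ be its first~$\theta$ elements, and let
$\beta_\theta$ be their supremum. No~$\beta_i$ is in~$S$. For $i<\theta$ this
follows from the choice of~$\gamma$, and $\beta_\theta$ has uncountable
cofinality. Define
$$s_{i+1}=e(s_i,i,\beta_i),\qquad\qquad
s_i=\{\beta_i\}\cup\bigcup_{j<i}s_j\ \hbox{ for limit }i\leq\theta.$$

We check by induction that these sets are conditions and that
$\beta_i<\max s_{i+1}<\beta_{i+1}$ for $i<\theta$. The ordinals~$\beta_j$ with
$j<i$ are exactly the limit points of~$C_{\beta_i}$ in $Y\cap(\gamma,\beta_i)$.
So the sequence $(\beta_j)_{j\leq i}$ belongs to $\mathcal M_{\beta_i+1}$, and
so does~$s_{i+1}$, which is defined from it by recursion. Since
$\mathcal M_{\beta_i+1}\subseteq\mathcal M_{\beta_{i+1}}$, it follows that
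$\max s_{i+1}<\beta_{i+1}$. At a limit~$i$, the union of the earlier conditions
therefore has supremum~$\beta_i$, and $s_i$ is a condition. Finally, $s_\theta$
extends~$s_0$ and belongs to all~$D_i$.
\eop

\subsection{The Lower Bound}\label{ssec:lower}

A distributivity axiom from~$V$ may be false in~$W$, because its consequent
lists only the ranges that exist in~$V$. The next lemma shows that this cannot
happen when the list is short, however large the family may be. The
cardinal~$2^\nu$, and the cardinalities compared with it, are computed in~$V$.

\statement{Range Lemma}{Let $W$ be a generic extension adding no
$\nu$-sequences, where $\nu$ is infinite. Let $(\HH_\alpha)_{\alpha\in A}$ be a
family in~$V$ that has fewer than~$2^\nu$ ranges in~$V$. If a set $Z\in W$ meets
every~$\HH_\alpha$ of cardinality less than~$2^\nu$ then $Z$ includes one of
these ranges.}

\pf
Note first that no $\HH_\alpha$ is included in a set $X\in V$ that has at
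most~$\nu$ elements and is disjoint from~$Z$. So for any such~$X$ there is a
choice function in~$V$ that avoids~$X$.

In~$W$, take a maximal set of pairs $(\alpha,F)$ with
$F\in\HH_\alpha\setminus Z$ in which all first components are different and all
second components are different. Suppose that it has at least~$\nu$ elements. A
sequence $(\alpha_\xi,F_\xi)_{\xi<\nu}$ of distinct elements of this set belongs
to~$V$. Take a choice function $f\in V$ avoiding $X=\{F_\xi:\xi<\nu\}$. For each
subset~$B$ of~$\nu$ in~$V$, change $f(\alpha_\xi)$ to~$F_\xi$ for all $\xi\in
B$. The range of the new function intersects~$X$ in $\{F_\xi:\xi\in B\}$. This
gives $2^\nu$ ranges, contrary to the assumption.

So there are fewer than~$\nu$ pairs. The set~$A_0$ of their first components and
the set~$X$ of their second components belong to~$V$. Take a choice function
$f\in V$ avoiding~$X$. For $\alpha\notin A_0$, maximality gives
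$\HH_\alpha\setminus Z\subseteq X$, and hence $f(\alpha)\in Z$.

Every $\HH_\alpha$ with $\alpha\in A_0$ meets~$Z$ as well. Otherwise it would
have at least~$2^\nu$ elements, and fewer than~$\nu$ of them would be values
of~$f$. Changing $f(\alpha)$ to each of the remaining elements in turn would
then give at least~$2^\nu$ ranges.

Now choose, in~$W$, an element of $\HH_\alpha\cap Z$ for each $\alpha\in A_0$.
This function belongs to~$V$, since $|A_0|<\nu$. Combined with the restriction
of~$f$ to $A\setminus A_0$, it gives a choice function in~$V$ with all values
in~$Z$.
\eop

We can now show that (d) implies~(a). Let $\lambda$ be an infinite cardinal less
than~$2^{<\kappa}$. Then $\lambda<2^\nu$ for some cardinal $\nu<\kappa$, and
$\nu$ is infinite. Take $\Phi$, $W$ and~$J$ from the forcing lemma. The
formula~$\neg\Phi$ is HT-valid, and its size is $\nu^+\leq\kappa$. Suppose that
it has a $\lambda$-proof of length at most~$\lambda$, possibly with the axioms
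of Section~\ref{sec:so}.

Call a disjunction {\sl wide} if it has at least~$2^\nu$ terms. In~$W$, define
the {\sl accepted} formulas of~$V$ by the same recursion as classical
satisfaction by~$J$, with one exception: every wide disjunction is accepted. A
sequent $\Gamma\seq F$ is accepted if $\Gamma^\land\rar F$ is. All wide
disjunctions in~$\Phi$ are satisfied by~$J$. By induction, a subformula
of~$\Phi$ is then accepted iff $J$ satisfies it. So $\neg\Phi$ is not accepted.
We will get a contradiction by showing that all sequents in the $\lambda$-proof
are accepted.

\medskip\noindent{\sl Inference rules.}
All rules preserve acceptance, except for $(\lor E)$ applied to a wide
disjunction~$\HH^\lor$. Such an application would need at least~$2^\nu$
sequents, because its premises $\Delta,H\seq F$ for $H\notin\Delta$ are pairwise
different and $\Delta$ is finite. So it does not occur.

\medskip\noindent{\sl Axioms of $\HT$ and axioms {\rm(A2)}.}
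The axioms $F\seq F$ and~(\ref{hosoi}) are clearly accepted, and so is
axiom~(\ref{dist}) if its consequent is wide. If the consequent is not wide and
the antecedent is accepted, apply the range lemma with the set of accepted
members of $\bigcup_\alpha\HH_\alpha$ as~$Z$. It shows that a disjunctive term
of the consequent is accepted. Thus all distributivity axioms are accepted, and
so are their conjunctions.

\medskip\noindent{\sl Instances.}
Consider an instance~$\psi F$ used as an axiom. Its signature has at
most~$\lambda$ ground terms. In~$W$, define a substitution~$\psi'$ that maps a
ground atom to~$\top$ if its image under~$\psi$ is accepted, and to~$\bot$
otherwise. It agrees with~$\psi$ on atoms that begin with a restrictor. The
disjunctions produced by the connectives and quantifiers of~$F$ have at
most~$\lambda$ terms, so they are not wide. By induction on~$F$, it follows that
$\psi F$ is accepted iff the atom-free formula~$\psi'F$ is true.

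If $F$ is provable in $\HHT$ or in~$\HHT^2$ then it is provable in~$W$ too. The
theorem quoted in Section~\ref{sec:inst}, applied in~$W$, shows that $\psi'F$ is
true. In the remaining case, the signature has countably many ground terms and
all instances of~$F$ in~$V$ are HT-valid. The formula~$\psi'F$ depends only on
the values of~$\psi'$ on the countably many ground atoms whose predicate
constants occur in~$F$. This part of~$\psi'$ belongs to~$V$. So $\psi'F$ is an
instance of~$F$ in~$V$, and it is again true.

\medskip
This completes the proof of both versions of the main theorem.

The theorem on disjoint families is proved with the same formula~$\neg\Phi$.
Call a disjunction wide if it has at least~$2^{\nu^+}$ terms, and consider a
proof of length less than~$2^{\nu^+}$. Only the case of axiom~(\ref{dist}) needs
a new argument. Suppose that its antecedent is accepted and its consequent is
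not wide. The sets~$\HH_\alpha$ are non-empty and pairwise disjoint, so
different choice functions have different ranges. Hence no~$\HH_\alpha^\lor$ is
wide, and at most~$\nu$ of the sets have more than one element. In~$W$, choose
an accepted member of each set. This choice function is determined by at
most~$\nu$ of its values, so it belongs to~$V$. The consequent is therefore
accepted.

\section{Conclusion}

We showed that $2^{<\kappa}$ is the least infinite cardinal that bounds the
lengths of shortest proofs of HT-valid formulas of size at most~$\kappa$.
Instances of first-order theorems, together with conjunctions of distributivity
axioms, allow us to make all these proofs finite. In the worst case, they
require signatures of that same cardinality. We do not know whether
condition~(c) remains equivalent to the others if axioms~(A2) are dropped, so
that distributivity axioms can be used only one at a time.

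Our bounds count sequents and ground terms, and they do not measure how hard a
proof is to check. To verify that the main axiom in the proof of the tree lemma
lists all ranges of its family, one needs to know that the tree has no cofinal
branch. We derived that fact from the HT-validity of the formula being proved.
So the upper bound does not give an effective test for strong equivalence, and
it does not conflict with non-axiomatizability results for systems whose axioms
are simply definable.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}

\item {\sc Abraham, U. and Shelah, S.} 1983. Forcing closed unbounded sets.
{\em Journal of Symbolic Logic 48}, 643--657.

\item {\sc Baumgartner, J., Harrington, L., and Kleinberg, E.} 1976. Adding a
closed unbounded set. {\em Journal of Symbolic Logic 41}, 481--482.

\item {\sc Cummings, J., Foreman, M., and Magidor, M.} 2001. Squares, scales and
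stationary reflection. {\em Journal of Mathematical Logic 1}, 35--98.

\item {\sc Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., and Schaub,
T.} 2015. Abstract Gringo. {\em Theory and Practice of Logic Programming 15},
449--463.

\item {\sc Green, J.} 1975. Consistency properties for finite quantifier
languages. In {\em Infinitary Logic: In Memoriam Carol Karp}, Lecture Notes in
Mathematics 492. Springer.

\item {\sc Gregory, J.} 1971. Incompleteness of a formal system for infinitary
finite-quantifier formulas. {\em Journal of Symbolic Logic 36}, 445--455.

\item {\sc Harrison, A., Lifschitz, V., and Michael, J.} 2016. Proving
infinitary formulas. {\em Theory and Practice of Logic Programming 16},
787--799. arXiv:1608.01626.

\item {\sc Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A.} 2017.
Infinitary equilibrium logic and strongly equivalent logic programs.
{\em Artificial Intelligence 246}, 22--33.

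\item {\sc Harrison, A., Lifschitz, V., and Truszczynski, M.} 2015. On
equivalence of infinitary formulas under the stable model semantics.
{\em Theory and Practice of Logic Programming 15}, 18--34. arXiv:1403.6689.

\item {\sc Hosoi, T.} 1966. The axiomatization of the intermediate propositional
systems $S_n$ of G\"odel. {\em Journal of the Faculty of Science of the
University of Tokyo 13}, 183--187.

\item {\sc Jech, T.} 2003. {\em Set Theory}, third edition. Springer.

\item {\sc Jensen, R.} 1972. The fine structure of the constructible hierarchy.
{\em Annals of Mathematical Logic 4}, 229--308.

\item {\sc Karp, C.} 1964. {\em Languages with Expressions of Infinite Length}.
North-Holland.

\item {\sc Karp, C.} 1967. Nonaxiomatizability results for infinitary systems.
{\em Journal of Symbolic Logic 32}, 367--384.

\item {\sc Lifschitz, V.} 2022. Strong equivalence of logic programs with
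counting. {\em Theory and Practice of Logic Programming 22}, 573--588.
arXiv:2205.07783.

\item {\sc Scott, D. and Tarski, A.} 1958. The sentential calculus with
infinitely long expressions. {\em Colloquium Mathematicum 6}, 165--170.

\item {\sc Truszczynski, M.} 2012. Connecting first-order ASP and the logic
FO(ID) through reducts. In {\em Correct Reasoning: Essays on Logic-Based AI in
Honor of Vladimir Lifschitz}. Springer, 543--559.

\end{list}

\end{document}
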